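\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{trace}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\bf CUR Approximation of Semidefinite Matrices at Deterministic
Sublinear Cost: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Symmetric Positive Semidefinite {\em (SPSD)} matrix can be approximated
from a few of its columns, and good columns can be found without reading most
of its entries. Luan, Pan, and Svadlenka proved this for a deterministic
algorithm that picks $K$ indices greedily and then swaps them one at a time:
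every entry of the output of rank $r$ is accurate within
$(1+\epsilon)\frac{K+1}{K-r+1}\sigma_{r+1}$, and the cost is nearly linear in
the dimension. Their proof separates the cases $K=r$ and $K>r$ and relies on
the maximal volume theory for general matrices and on two different analyses
of greedy column selection. We prove both cases together, for the same
algorithm, by means of two short lemmas that need only Schur complements and
the minimax principle. The error bounds are unchanged, and the number of swaps
turns out to be at most $r\log_{1+\epsilon}K$ in any dimension.
\end{abstract}

\section{Introduction}

{\bf 1.1. The approximation problem.}
A {\em CUR Low Rank Approximation (CUR LRA)} of an $n\times n$ matrix $W$ is a
product $CUR$ in which $C$ consists of a few columns of $W$, $R$ consists of a
few rows, and $U$ is a small matrix. Its computation has {\em sublinear cost}
if it takes far fewer than $n^2$ operations. For a general input no accuracy
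can be promised at such a cost, since a large entry may stay unread. An SPSD
matrix, however, shows its largest entry on the diagonal, and for these
matrices Luan, Pan, and Svadlenka obtained a deterministic algorithm with both
sublinear cost and guaranteed accuracy \cite[Theorems 6.1 and 6.2]{LPS19}.

\medskip
{\bf 1.2. Our results.}
We give a simpler proof of these two theorems, the Main Results of
\cite{LPS19}, including their cost estimates. The algorithm increases
$v(\cI)$, the product of the $r$ largest eigenvalues of the $K\times K$
principal submatrix indexed by $\cI$. One has to show that (a) a local maximum
of $v$ gives an accurate CUR LRA and (b) the greedy initial value of $v$ is
not too small.

For (a), the paper \cite{LPS19} quotes two theorems of \cite{OZ18} on general
matrices and observes that their proofs need only local maximality. Those
theorems involve nonprincipal submatrices, which are then eliminated by means
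of a theorem of \cite{CKM19} and a bound on the projective volume of a matrix
product. Our Lemma \ref{lacc} adds one index and deletes one index, and it
compares the volumes of principal submatrices only.

For (b), the paper \cite{LPS19} passes from Gaussian elimination to column
selection in a factor of $W$ and then quotes \cite[Theorem 10]{CM09} for $K=r$
and \cite[Theorem 7.2]{GE96} for $K>r$. The greedy value is thereby within
factors of $(r!)^2$ and $2^{r(r-1)}n^r$, respectively, of the maximum. Our
Lemma \ref{lgreedy} replaces all this with one observation: {\em the $t$th
eigenvalue of any $K\times K$ principal submatrix is at most $K$ times the
$t$th pivot.} This gives the factor $K^r$, which is no larger in either case.
For $K>r$ it improves the factor $r+\log n$ in the cost estimate to $\log K$.

\medskip
{\bf 1.3. Related works.}
The error bounds for submatrices of maximal volume and maximal projective
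volume are due to Goreinov and Tyrtyshnikov \cite{GT01} and to Osinsky and
Zamarashkin \cite{OZ18}. The idea of bordering the submatrix and comparing
volumes is theirs, and our inequality (\ref{edel}) is an SPSD form of a lemma
of \cite{OZ18}, restated in \cite[Lemma 1]{O18}. In part (a) we contribute
only a short direct execution of this idea for all $K\ge r$. For $K=r$ the
trace argument of de Hoog and Hegland \cite[Theorem 3]{HH21}, recently used by
Ullrich \cite[Theorem 7]{U26}, is equally short. It does not treat the
truncated matrix $U$ required for $K>r$, for which both of these papers quote
\cite{OZ18}. Massei \cite{M20} analyzes a faster implementation of the search
for $K=r$, relying on \cite{GT01} and \cite{CM09}.

In part (b), the bound of \c{C}ivril and Magdon-Ismail \cite{CM09} for $K=r$
was reproved by Osinsky \cite[Proposition 1]{O18} and improved by Gollapudi,
Mahabadi, and Sivashankar \cite{GMS23}. Both proofs exchange the elements of
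an optimal set for greedy ones step by step. Bhaskara, Mahabadi, and Vakilian
\cite{BMV23} deduce from \cite{CM09} a bound of order
$r\epsilon^{-1}\log K$ on the number of swaps, in a setting that corresponds
to $\rank(W)=r$. Bounding a singular value by the size of a residual is
standard in the study of pivoted factorizations (cf.\ \cite{GE96}), and
Khachiyan \cite{K95} bounded the competing determinants in terms of greedy
pivots. We apply the residual bound to the competing submatrix rather than to
$W$. This needs no exchanges and no assumption that $K=r$ or $\rank(W)=r$.

\medskip
{\bf 1.4. Organization of the paper.}
Part I consists of Section \ref{sdef}, with definitions and textbook facts. In
Part II we state the algorithm and the Main Results in Section \ref{smain},
prove the error bounds in Section \ref{sacc}, and estimate the cost in Section
\ref{scost}.

\bigskip
\noindent{\bf\large PART I. BACKGROUND}

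\section{Basic definitions and three textbook facts}\label{sdef}

All matrices are real, $[n]:=\{1,\dots,n\}$, and $e_j$ is the $j$th coordinate
vector. We write $\sigma_t(M)$ for the $t$th largest singular value of $M$,
equal to $0$ for $t>\rank(M)$. The singular values of an SPSD matrix are its
eigenvalues. The {\em Chebyshev norm} is $\|M\|_C:=\max_{i,j}|M_{ij}|$. For an
SPSD matrix it is attained on the diagonal, because
$M_{ij}^2\le M_{ii}M_{jj}$.

The {\em rank-$r$ truncation} $M_r$ of an SPSD matrix $M$ retains $r$ leading
eigenpairs, with ties broken arbitrarily, and $M_r^+$ is its Moore--Penrose
pseudo inverse.

For an $n\times n$ SPSD matrix $W$ and a set $\cI\subseteq[n]$ of at least $r$
indices, write $W_\cI:=W_{\cI,\cI}$ and define the {\em $r$-projective volume}
\[
v(\cI):=\sigma_1(W_\cI)\cdots\sigma_r(W_\cI).
\]
The CUR LRA built on $\cI$ is given by
\begin{equation}\label{ecur}
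C:=W_{:,\cI},\qquad U:=(W_\cI)_r^+,\qquad R:=W_{\cI,:}.
\end{equation}
If $|\cI|=r$, then $v(\cI)=\det W_\cI$, and $U=W_\cI^{-1}$ whenever the
inverse exists. A {\em neighbor} of $\cI$ is a set obtained by swapping one of
its indices for an index outside it.

We use the following facts (see, e.g., \cite{HJ13}). The first two are
immediate from the Courant--Fischer minimax principle, and the third is
Schur's determinant formula.

\begin{itemize}
\item[(F1)] If $B$ and $A-B$ are SPSD and $Y$ has orthonormal columns, then
$\sigma_t(Y^TBY)\le\sigma_t(A)$ for all $t$. In particular $Y^TBY$ can be any
principal submatrix of $B$.

\item[(F2)] If $N$ is SPSD and $\rank(A-N)<t$, then
$\sigma_t(A)\le\sigma_1(N)\le\tr(N)$.

\item[(F3)] If $W$ is SPSD, $G:=Y^TWY$ is nonsingular, and
$E:=W-WYG^{-1}Y^TW$, then
\[
\det\big((Y\,|\,x)^TW(Y\,|\,x)\big)=\det(G)\;x^TEx
\]
for every vector $x$. The left-hand side is nonnegative, and so $E$ is SPSD.
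\end{itemize}

\bigskip
\noindent{\bf\large PART II. THE MAIN RESULTS AND THEIR PROOF}

\section{The Algorithm and the Main Results}\label{smain}

The following is the Main Algorithm of \cite{LPS19}. We only add a convention
for a zero pivot, a case left undefined there.

\begin{algorithm}\label{alg}
{\bf Input:} an $n\times n$ SPSD matrix $W$, integers $1\le r\le K<n$, and
$\epsilon>0$. {\bf Output:} a set $\cI$ of $K$ indices.
\begin{enumerate}
\item {\em Gaussian elimination with complete pivoting.} Let $N_1:=W$. For
$t=1,\dots,K$ let $d_t$ be a largest diagonal entry of $N_t$, let $i_t$ be its
index and $c_t$ its column, and let
\[
N_{t+1}:=N_t-c_tc_t^T/d_t.
\]
If $d_t=0$, stop instead and choose the remaining indices arbitrarily among
the unused ones. Let $\cI:=\cI_0:=\{i_1,\dots,i_K\}$.

\item {\em Index updates.} While $\cI$ has a neighbor $\cJ$ with
$v(\cJ)>(1+\epsilon)v(\cI)$, replace $\cI$ by such a neighbor. Then return
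$\cI$.
\end{enumerate}
\end{algorithm}

As in \cite{LPS19}, we charge $O(K^3)$ operations for the singular value
decomposition of a $K\times K$ matrix. In the cost estimates $\epsilon\le1$,
and $\log 1$ is read as $1$.

\begin{theorem}[Main Results 1 and 2 of \cite{LPS19}]\label{tmain}
The CUR LRA (\ref{ecur}) built on the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{emain}
\|W-CUR\|_C\le(1+\epsilon)\,\frac{K+1}{K-r+1}\,\sigma_{r+1}(W).
\end{equation}
The algorithm makes at most $r\log_{1+\epsilon}K$ swaps. Its arithmetic cost
is in $O(nr^4\epsilon^{-1}\log r)$ for $K=r$ and in
$O(nrK^4\epsilon^{-1}\log K)$ for $K>r$.
\end{theorem}

For $K=r$ the fraction in (\ref{emain}) equals $r+1$, which gives Main
Result~1. For $K>r$ we obtain Main Result 2, whose cost estimate
$O((r+\log n)rK^4n\epsilon^{-1})$ follows because $K<n$. In its special case
$K=cr-1$ the fraction equals $1+\frac1{c-1}$.

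We assume that $\rank(W)\ge r$ until Remark \ref{rrank}, which covers the
degenerate case.

\section{Proof of the Error Bound}\label{sacc}

\begin{lemma}\label{lacc}
Suppose that $|\cI|=K$, $v(\cI)>0$, and $v(\cJ)\le(1+\epsilon)v(\cI)$ for all
neighbors $\cJ$ of $\cI$. Then the CUR LRA built on $\cI$ satisfies
(\ref{emain}).
\end{lemma}

\begin{proof}
Let the columns of the $n\times r$ matrix $Y$ be the $r$ leading orthonormal
eigenvectors of $W_\cI$, padded with zeros outside $\cI$. Then $G:=Y^TWY$ is
the diagonal matrix of their eigenvalues, $\det(G)=v(\cI)$, and
$CUR=WYG^{-1}Y^TW$. By (F3) the matrix $E:=W-CUR$ is SPSD, and so
$\|E\|_C=E_{jj}$ for some $j$.

If $j\in\cI$, then $E_{jj}$ is an entry of $W_\cI-(W_\cI)_r$. Hence
$E_{jj}\le\sigma_{r+1}(W_\cI)\le\sigma_{r+1}(W)$, and we are done. Otherwise
let $\cS:=\cI\cup\{j\}$.

{\em Adding an index.} The $r+1$ columns of $(Y\,|\,e_j)$ are orthonormal and
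vanish outside $\cS$. Therefore (F3) and (F1) give
\begin{equation}\label{eadd}
v(\cI)E_{jj}=\det\big((Y\,|\,e_j)^TW(Y\,|\,e_j)\big)
\le\prod_{t=1}^{r+1}\sigma_t(W_\cS)\le v(\cS)\,\sigma_{r+1}(W).
\end{equation}

{\em Deleting an index.} Write $(W_\cS)_r=Z\Lambda Z^T$, where $Z^TZ=I_r$ and
$\Lambda$ is diagonal with determinant $v(\cS)$. The squared norms of the
$K+1$ rows of $Z$ sum to $r$, and so its shortest row $z^T$, with index
$i\in\cS$, satisfies $\|z\|^2\le r/(K+1)$. Let $\widehat Z$ be $Z$ without
this row, and let $\cJ:=\cS\setminus\{i\}$.

The matrix $W_\cJ-\widehat Z\Lambda\widehat Z^T$ is SPSD, being a principal
submatrix of $W_\cS-(W_\cS)_r$. The $r$ leading eigenvalues of
$\widehat Z\Lambda\widehat Z^T$ are the eigenvalues of
$\Lambda\widehat Z^T\widehat Z=\Lambda(I_r-zz^T)$. Therefore (F1) gives
\begin{equation}\label{edel}
v(\cJ)\ge\det\big(\Lambda(I_r-zz^T)\big)=v(\cS)(1-\|z\|^2)
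\ge\frac{K-r+1}{K+1}\,v(\cS).
\end{equation}

The set $\cJ$ is either $\cI$ or its neighbor, and so
$v(\cJ)\le(1+\epsilon)v(\cI)$. Thus
$v(\cS)\le(1+\epsilon)\frac{K+1}{K-r+1}v(\cI)$. Substitute this into
(\ref{eadd}) and divide by $v(\cI)$.
\end{proof}

\section{Complexity Analysis}\label{scost}

\begin{lemma}\label{lgreedy}
The initial set $\cI_0$ satisfies $v(\cI_0)>0$ and $v(\cJ)\le K^rv(\cI_0)$ for
every set $\cJ$ of $K$ indices.
\end{lemma}

\begin{proof}
Let $t\le r$. The matrix $N_t$ is SPSD, by (F3) applied at each elimination
step, and $\rank(W-N_t)<t$. Since $\rank(W)\ge r$, we have $N_t\ne0$ and hence
$d_t>0$. All diagonal entries of $N_t$ are at most $d_t$, and so (F2) gives
\[
\sigma_t(W_\cJ)\le\tr\big((N_t)_\cJ\big)\le Kd_t.
\]
Multiply these bounds for $t=1,\dots,r$, recall that the product of the pivots
is the determinant of the pivot block, and apply (F1):
\[
v(\cJ)\le K^rd_1\cdots d_r=K^r\det W_{\{i_1,\dots,i_r\}}\le K^rv(\cI_0).
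\]
This also shows that $v(\cI_0)\ge d_1\cdots d_r>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tmain}]
Every swap multiplies $v(\cI)$ by more than $1+\epsilon$. By Lemma
\ref{lgreedy} the algorithm stops after at most $r\log_{1+\epsilon}K$ swaps,
with $v(\cI)>0$. Lemma \ref{lacc} now yields (\ref{emain}).

It remains to count operations. Stage 1 needs only the diagonals of the
matrices $N_t$, each obtained from the previous one in $O(n)$ operations, and
the columns $c_t=W_{:,i_t}-\sum_{s<t}c_s\,(c_s)_{i_t}/d_s$. Its cost is in
$O(nK^2)$.

Stage 2 performs $O(r\epsilon^{-1}\log K)$ scans, each of fewer than $nK$
neighbors. One volume costs $O(K^3)$ operations, which proves the estimate for
$K>r$. For $K=r$, begin a scan by inverting the $r$ positive definite matrices
$W_{\cI\setminus\{i\}}$, $i\in\cI$, in $O(r^4)$ operations. The submatrix of
any neighbor borders one of them, and so Schur's formula gives its determinant
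in $O(r^2)$ operations. A scan then costs $O(r^4+nr^3)=O(nr^3)$, which proves
the estimate for $K=r$.
\end{proof}

\begin{remark}\label{rrank}
Suppose that $\rank(W)<r$. Then all volumes vanish, and the algorithm can
return $\cI=\cI_0$ at once. Stage 1 has reached a zero residual after $s<r$
nonzero pivots, and so $\rank(W)\le s\le\rank(W_\cI)$. Write $W=X^TX$. The
columns of $X_{:,\cI}$ span the range of $X$, and $U=W_\cI^+$. Hence
$CUR=X^TX_{:,\cI}X_{:,\cI}^+X=W$, and the theorem holds in this case as well.
\end{remark}

\begin{remark}
The proof of Lemma \ref{lacc} uses a single set $\cJ$: add the index of the
largest diagonal error and delete the index of the shortest row of $Z$. One
may therefore test only this set at Stage 2, and stop if $j\in\cI$ or
$v(\cJ)\le(1+\epsilon)v(\cI)$. Bound (\ref{emain}) and the bound on the number
of swaps still hold. A step now consists of computing $WY$, the diagonal of
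$E$, and three decompositions of size at most $K+1$. Its cost is in
$O(nKr+K^3)$ rather than $O(nK^4)$.
\end{remark}

\end{document}
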